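\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SOT}{\mathbf{SOT}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Global convergence of residual-driven epipolar observers\\ takes eight generic landmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pose of a camera can be filtered from its measured velocities and from epipolar constraints against a reference image. Bouazza, Mahony and Hamel designed an equivariant filter for this task and analyzed its local stability for five or more landmarks and persistently exciting motion. We determine when such a guarantee can be made global, for static landmarks and exact measurements, within the class of observers that do not correct an estimate whose epipolar residuals are always zero. For almost every scene of at most six landmarks, there is an exciting motion along which no observer of this class converges globally. With seven landmarks, global convergence along all bounded exciting motions is possible on an open set of scenes and impossible on another. With eight or more, an observer with resets achieves it for almost every scene. For five to seven landmarks, the false trajectories behind the lower bound generically attract an open set of initial estimates of the equivariant filter, with exponentially vanishing residuals. For five generic landmarks, small oscillations along the estimated baseline produce this failure in closed loop, near almost every camera position.
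\end{abstract}

\section{Introduction}

A moving camera that keeps a few points of a reference image in view can locate itself relative to the place where that image was taken. The standard tool is the epipolar constraint, which gives one scalar equation per point and involves no depth \cite{HZ}. Five generic correspondences leave at most ten candidates for the essential matrix \cite{Demazure,FM}, and each candidate gives the orientation and the direction of translation up to finitely many choices.

Further points usually single out one candidate. They can fail to do so when they lie, together with both camera centers, on an \emph{orthogonal ruled quadric}. These critical surfaces go back to Krames \cite{Krames} and are studied in \cite{LH,Maybank}. Kahl and Hartley \cite{KH} characterize them completely for two calibrated views, and Fan, Kileel and Kimia \cite{FKK} describe the scenes for which the five-point problem is ill-posed. It is also known that pairwise epipolar constraints among several views degenerate when the camera centers are collinear \cite{HZ,Bratelund}.

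Observers add measured velocities and accumulate information over time. Hua et al.\ \cite{Hua} obtained local exponential stability of a Riccati observer from three landmarks under sufficiently rich translation, and Gintrand et al.\ \cite{Gintrand} extended the observability analysis. Bouazza, Mahony and Hamel \cite{BMH} used a polar symmetry to construct an equivariant filter (EqF) \cite{EqF}. Their stability theorem requires at least five landmarks but only a mild excitation: the direction from the reference to the camera must keep moving. All these guarantees are local. Almost global convergence has recently been obtained from depth-free optical-flow constraints \cite{BBH}, but for velocity, gravity and reduced attitude, not for the pose relative to a reference image.

In this paper we ask how many landmarks are needed to make the guarantee of \cite{BMH} global under the same excitation condition. We allow any \emph{residual-driven} observer, meaning one that leaves an estimate uncorrected if it satisfies the kinematics and the epipolar constraints at all times. For static landmarks, exact measurements and bounded motions, Theorems \ref{thm:count} and \ref{thm:criterion} give the following answer.
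\begin{itemize}
\item With at most six landmarks, global convergence is impossible for almost every scene.
\item With seven, it is possible on an open set of scenes and impossible on another. Outside a null set, the sign of a determinant at the real roots of a cubic decides which case occurs.
\item With eight or more, it is possible for almost every scene.
\end{itemize}
The obstruction is that a false solution of the two-view problem survives when the camera moves along the false baseline. The true motion is then exciting, while the estimated motion is radial. We show that these false trajectories generically attract the EqF (Theorem \ref{thm:open}). With five landmarks the special motion need not be arranged in advance, because a camera that oscillates slowly along its own estimated baseline falls into it from an open set of initial conditions (Theorem \ref{thm:closed}).

The algebraic description of critical quadrics that we use is classical, and we rederive it in the form needed. To our knowledge, the sharp landmark count, the topological argument for six landmarks and the two attraction theorems are new. The lower bound does not apply to estimators that exploit more than the residuals, for instance by keeping landmark depths in their state.

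Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:problem} states the problem and its geometry. The landmark count is established in Section \ref{sec:obs}, and the EqF is analyzed in Section \ref{sec:stab}. Section \ref{sec:examples} gives two examples and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical notation}

We write $\e_1,\e_2,\e_3$ for the canonical basis of $\R^3$, $\Sph^2$ for the unit sphere, $a^\times$ for the matrix of $b\mapsto a\times b$, and $\|\cdot\|$ for the operator norm. A rotation $G\in\SO(3)$ with unit quaternion $(s,g)\in\R\times\R^3$ satisfies
\begin{equation}\label{eq:quat}
G=I+2sg^\times+2g^\times g^\times,\qquad (sI-g^\times)G=sI+g^\times,\qquad \|G-I\|=2|g|.
\end{equation}
``Almost every'' and ``generic'' refer to Lebesgue measure. We use the elementary dimension theory of semialgebraic sets \cite{BCR}. In particular, if $S\subset\R^N$ is semialgebraic, then $\overline S\setminus S$ is a null set.

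Let $\calQ$ be the nine-dimensional space of polynomials $q(P)=P^\top BP+2b^\top P$ on $\R^3$, with $B$ symmetric. For $q\in\calQ$ define
\begin{equation}\label{eq:FD}
T_q:=2B-\tr(B)I,\qquad F(q):=\det T_q,\qquad
D(q):=\det\begin{pmatrix}B&b\\ b^\top&0\end{pmatrix}=-b^\top\adj(B)\,b .
\end{equation}
A \emph{scene} is a tuple $(P_1,\dots,P_m)$ of nonzero points of $\R^3$. It \emph{lies on} $q$ if $q(P_i)=0$ for all $i$.

\begin{lemma}\label{lem:dim}
Let $\mathcal C\subset\calQ$ be a semialgebraic cone of dimension at most $m$. Then almost every scene of $m$ landmarks lies on no nonzero member of $\mathcal C$.
\end{lemma}

\begin{proof}
The pairs formed by a unit-norm $q\in\mathcal C$ and a scene lying on $q$ make up a semialgebraic set of dimension at most $(m-1)+2m<3m$. Its projection to $\R^{3m}$ is null.
\end{proof}

\subsection{Background on epipolar geometry}

The landmarks $P_i$ are static, unknown and expressed in the reference camera frame. A camera with pose $(R,x)$ measures $p_i=R^\top(P_i-x)/|P_i-x|$, and the reference bearings are $\mathring p_i=P_i/|P_i|$. The residuals of a candidate pose $\xi'=(R',x')$ are
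\[
y_i(\xi'):=\mathring p_i^\top (x')^\times R'p_i,\qquad h_i(\xi'):=y_i(\xi')/|x'| .
\]
The vector $h$ is the pseudo-measurement of \cite{BMH}. Both $y$ and $h$ vanish at the true pose.

An \emph{essential matrix} is a nonzero multiple of $u^\times G$ with $u\in\Sph^2$ and $G\in\SO(3)$. Let $\mathcal E\subset\mathbb P^8_{\mathbb C}$ be the Zariski closure of the set of essential matrices.

\begin{lemma}[see \cite{Demazure,FM}]\label{lem:ten}
The real points of $\mathcal E$ are the essential matrices. For five pairs of image points outside a proper algebraic subset of $(\mathbb P^2\times\mathbb P^2)^5$, the five linear equations $\mathring p_i^\top Ep_i=0$ cut $\mathcal E$ transversally in exactly ten smooth points.
\end{lemma}

\section{Problem formulation}\label{sec:problem}

The pose obeys
\begin{equation}\label{eq:kin}
\dot R=R\Omega^\times,\qquad \dot x=Rv,
\end{equation}
with measured velocities $\Omega$ and $v$. A \emph{motion} is a solution on $[0,\infty)$ with continuous bounded velocities, for which $x(t)$ stays in a compact subset of $\R^3\setminus\{0,P_1,\dots,P_m\}$. It is \emph{exciting} if there are $\delta,\mu>0$ such that
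\begin{equation}\label{eq:pe}
\frac1\delta\int_t^{t+\delta}\frac{|x\times\dot x|^2}{|x|^4}\,d\tau\ge\mu\qquad\text{for all }t\ge0 .
\end{equation}
This is the condition of \cite[Theorem 1]{BMH}.

\begin{definition}\label{def:rd}
An \emph{observer} is any causal rule that produces a pose estimate from an initial estimate, the velocities and the bearings. It is \emph{residual-driven} if the following holds. Whenever $\xi'$ solves \eqref{eq:kin} with the measured velocities, and $x'(t)\ne0$ and $h(\xi'(t))=0$ for all $t\ge0$, the observer initialized at $\xi'(0)$ returns $\xi'$.
\end{definition}

The filters of \cite{Hua,BMH} are residual-driven, as is every copy of \eqref{eq:kin} corrected by a gain times $h$. The definition also permits unlimited memory, jumps and global optimization. We ask for which scenes some residual-driven observer converges to the true pose from every initial estimate, along every exciting motion.

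\subsection{False solutions}

The solutions of \eqref{eq:kin} with the measured velocities are
\[
\xi^{G,c}:=\big(G^\top R,\;G^\top(x-c)\big),
\]
with constant $G\in\SO(3)$ and $c\in\R^3$. Their residuals are
\begin{equation}\label{eq:res}
y_i(\xi^{G,c})=\frac{q_{x,\,x-c,\,G}(P_i)}{|P_i|\,|P_i-x|},\qquad
q_{x,u,G}(P):=\det(u,P-x,GP)=-(P-x)^\top u^\times GP .
\end{equation}
Note that $q_{x,u,G}\in\calQ$ and that
\begin{equation}\label{eq:slide}
q_{x+\alpha u,u,G}=q_{x,u,G}\qquad\text{for all }\alpha\in\R .
\end{equation}

\begin{definition}
A \emph{false solution} of a scene is a triple $(x,u,G)\in\R^3\times\Sph^2\times\SO(3)$ such that $u\times x\neq0$, $G\ne I$, and the scene lies on $q_{x,u,G}$. It is \emph{regular} if $x$ is not a landmark and the map
\[
\Sph^2\times\SO(3)\to\R^m,\qquad (u',G')\mapsto\big(q_{x,u',G'}(P_i)\big)_{i=1}^m
\]
has rank five both at $(u,G)$ and at the true solution $(x/|x|,I)$.
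\end{definition}

Rank five at the true solution is the conclusion of \cite[Lemma 2]{BMH}. The assumption on the landmarks made in \cite{BMH} enters its stability theorem only through this rank condition, which we verify directly.

The propositions of this section are proved in Appendix \ref{app}.

\begin{proposition}\label{prop:persist}
Let $(x_0,u,G)$ be a false solution, let $\eta>0$, and suppose that the segment $x_0+[-\eta,\eta]u$ contains no landmark. Then
\begin{equation}\label{eq:shuttle}
x(t)=x_0+\eta\sin(t)\,u,
\end{equation}
with any continuous bounded $\Omega$, is an exciting motion. For every $\rho>\eta$, the trajectory
\[
\xi_\rho(t):=\big(G^\top R(t),\;(\rho+\eta\sin t)\,G^\top u\big)
\]
solves \eqref{eq:kin} with the same velocities and satisfies $h(\xi_\rho)\equiv0$.
\end{proposition}

\subsection{Critical quadrics}

Define the cones
\[
\calK:=\{q\in\calQ: F(q)=0,\ D(q)\ge0\},\qquad
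\calK^\circ:=\{q\in\calK: D(q)>0,\ T_qb\ne0\}.
\]
The equation $F=0$ says that one eigenvalue of $B$ is the sum of the other two. The inequality $D>0$ says that the quadric is smooth and ruled. Parts (a) and (b) below are a form of the classical description of critical surfaces \cite{Krames,Maybank,KH}.

\begin{proposition}\label{prop:cone}
\begin{enumerate}
\item[(a)] For all $x,u\in\R^3$ and $G\in\SO(3)$, one has $q_{x,u,G}\in\calK$. If $(s,g)$ is a quaternion of $G$, the quadratic part of $q_{x,u,G}$ is
\begin{equation}\label{eq:quadpart}
2(g\times P)^\top(n\times P),\qquad n=(sI-g^\times)u .
\end{equation}
If $D(q_{x,u,G})>0$, then $\det(x,u,G^\top u)\ne0$, and in particular $u\times x\ne0$ and $G\ne I$.
\item[(b)] Every $q\in\calK^\circ$ is a multiple of some $q_{x,u,G}$ with $|u|=1$.
\item[(c)] The cones $\calK$, $\{F=D=0\}$ and $\{F=0,\ D>0,\ T_qb=0\}$ have dimension at most $8$, $7$ and $6$, respectively.
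\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:regular}
Suppose that $q=q_{x,u,G}$, with $|u|=1$, satisfies $D(q)>0$ and does not vanish identically on the line $\R x$. Then every scene of $m\ge5$ landmarks lying on $q$ is a limit of scenes for which $(x,u,G)$ is a regular false solution.
\end{proposition}

\begin{proposition}\label{prop:five}
For almost every scene of five landmarks and almost every $x\in\R^3$, there is a regular false solution of the form $(x,u,G)$.
\end{proposition}

That five points generally admit a second interpretation was already noted in \cite{LH}. Proposition \ref{prop:five} records the nondegeneracy needed here.

\section{Global observability analysis}\label{sec:obs}

\begin{definition}
A scene is \emph{clear} if it lies on no nonzero member of $\calK$.
\end{definition}

Since $\calK$ is a closed cone, the clear scenes form an open set. We first count the landmarks needed for a scene to be clear. We then show that, up to a null set, this property decides whether global convergence is possible.

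\begin{lemma}\label{lem:BU}
Every scene of at most six landmarks lies on a nonzero $q\in\calK$ which either satisfies $D(q)>0$ or is a product of two real affine functions.
\end{lemma}

\begin{proof}
The members of $\calQ$ that vanish on the scene contain a three-dimensional subspace. Let $\mu_1\ge\mu_2\ge\mu_3\ge\mu_4$ be the eigenvalues of the $4\times4$ matrix in \eqref{eq:FD}. The map
\[
q\mapsto\big(F(q),\ \mu_2(q)+\mu_3(q)\big)\in\R^2
\]
is continuous. It is odd, because $F$ is a cubic form and $\mu_2(-q)=-\mu_3(q)$. By the Borsuk--Ulam theorem it vanishes at some $q$ on the unit sphere of the subspace.

If $\mu_2>0$, the signature is $(2,2)$ and $D(q)>0$. Otherwise $\mu_1\ge\mu_2=0=\mu_3\ge\mu_4$. Then $D(q)=0$ and $q$ is a difference of squares of two real affine functions.
\end{proof}

\begin{theorem}\label{thm:count}
\begin{enumerate}
\item[(a)] For $m\le6$, no scene is clear.
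\item[(b)] For $m=7$, the clear scenes and their complement both have nonempty interior.
\item[(c)] For $m\ge8$, almost every scene is clear.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma \ref{lem:BU}. Part (c) follows from Lemma \ref{lem:dim} and Proposition \ref{prop:cone}(c). Part (b) is proved by the two examples of Section \ref{sec:examples}.
\end{proof}

\begin{lemma}\label{lem:growth}
Consider a clear scene and a motion with $|x|\le\bar x$. Let $J$ be a bounded time interval, and write $\langle\cdot\rangle$ for the root mean square of a norm over $J$. Suppose that, for some $\gamma>0$,
\begin{equation}\label{eq:spread}
\langle a\times x\rangle\ge\gamma|a|\qquad\text{for all }a\in\R^3 .
\end{equation}
Then there is a constant $K$, depending only on the scene, $\bar x$ and $\gamma$, such that
\begin{equation}\label{eq:growth}
\|G-I\|+|c|\le K\,\langle y(\xi^{G,c})\rangle\qquad\text{for all }G\in\SO(3),\ c\in\R^3 .
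\end{equation}
\end{lemma}

\begin{proof}
By compactness there is $\kappa>0$ with $\max_i|q(P_i)|\ge\kappa(\|B\|+|b|)$ for all $q\in\calK$. Let $B(t)$ and $b(t)$ be the coefficients of $q_{x,x-c,G}\in\calK$. The denominators in \eqref{eq:res} are bounded above, so $\langle B\rangle+\langle b\rangle$ is at most a constant times $\langle y(\xi^{G,c})\rangle$.

The linear part is given by $2b=G^\top(c\times x)$. Hence $\gamma|c|\le2\langle b\rangle$.

The quadratic form \eqref{eq:quadpart} has $g^\top n\pm|g||n|$ among its eigenvalues. Hence $\|B\|\ge|g||n|$, where $n=(sI-g^\times)(x-c)$. Condition \eqref{eq:spread} implies $\langle x\rangle\ge\gamma$, and therefore
\[
\langle(sI-g^\times)x\rangle^2=s^2\langle x\rangle^2+\langle g\times x\rangle^2\ge\gamma^2(s^2+|g|^2)=\gamma^2 .
\]
Also $|(sI-g^\times)c|\le|c|$. It follows that $\langle B\rangle\ge|g|(\gamma-|c|)\ge\gamma|g|-|c|$. Since $\|G-I\|=2|g|$, this proves \eqref{eq:growth}.
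\end{proof}

\begin{theorem}\label{thm:criterion}
\begin{enumerate}
\item[(a)] There is a residual-driven observer that, for every clear scene, every exciting motion and every initial estimate, returns the true pose after a finite time.
\item[(b)] Almost every scene that is not clear has a false solution, which can be taken regular if $m\ge5$. For such a scene there are an exciting motion of the form \eqref{eq:shuttle} and an initial estimate from which every residual-driven observer keeps a constant nonzero attitude error. If $m\ge5$, the rank condition at the true pose holds throughout this motion.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Propagate the estimate by \eqref{eq:kin}. At each positive integer time $j$, consider the cost $\int_0^j|y(\xi')|^2dt$ over all solutions $\xi'$ of \eqref{eq:kin} with the measured velocities. If a minimizer exists and the solution through the current estimate is not one, jump to a minimizer. This observer is residual-driven, since a trajectory of zero cost is a minimizer.

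Let $j\ge\delta$. By \eqref{eq:pe}, the path $x([0,j])$ is not contained in a line through the origin, so \eqref{eq:spread} holds on $[0,j]$ for some $\gamma>0$. By Lemma \ref{lem:growth}, the true trajectory is the only minimizer.

(b) We first show that almost every scene that is not clear lies on a member of $\calK^\circ$. For $m\ge7$ this follows from Lemma \ref{lem:dim}, because $\calK\setminus\calK^\circ$ has dimension at most seven.

For $m=6$, almost every scene has no four coplanar points among $0,P_1,\dots,P_6$. These seven points then do not lie on two planes, so Lemma \ref{lem:BU} gives $q$ with $F(q)=0$ and $D(q)>0$. By Lemma \ref{lem:dim} and Proposition \ref{prop:cone}(c), the case $T_qb=0$ occurs only for a null set of scenes. For $m<6$, add landmarks and apply Fubini's theorem.

By Proposition \ref{prop:cone}(a) and (b), a scene lying on $q\in\calK^\circ$ has a false solution $(x,u,G)$ with $q_{x,u,G}$ proportional to $q$. A smooth quadric contains at most two lines through the origin. By \eqref{eq:slide}, we may thus slide $x$ along $u$ until it is not a landmark and $q$ does not vanish identically on $\R x$.

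If $m\ge5$, Proposition \ref{prop:regular} now places the scene in the closure of the set $S$ of scenes that have a regular false solution. Since $S$ is semialgebraic, $\overline S\setminus S$ is null. This proves the first assertion.

Finally, apply Proposition \ref{prop:persist} with $\eta$ small. A residual-driven observer started at $\xi_\rho(0)$ returns $\xi_\rho$, whose attitude error is $G\ne I$. If the false solution is regular, both rank conditions persist along a short segment.
\end{proof}

Together, Theorems \ref{thm:count} and \ref{thm:criterion} show that eight is the least number of landmarks for which almost every scene admits a globally convergent residual-driven observer.

\begin{remark}
For seven generic landmarks, the members of $\calQ$ that vanish on the scene form a pencil $\alpha q_0+\beta q_1$. The scene is clear exactly when $D<0$ at every real root $[\alpha:\beta]$ of the cubic $F(\alpha q_0+\beta q_1)$.
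\end{remark}

\begin{remark}
The observer of Theorem \ref{thm:criterion}(a) solves a nonconvex problem in six variables, and its purpose is to show that the count is attained. It does tolerate bearing noise. If every bearing is in error by at most $\epsilon$, then $y_i$ changes by at most $2\epsilon|x-c|$. Comparing a minimizer of the perturbed cost with the true trajectory and using \eqref{eq:growth}, its error $e=\|G-I\|+|c|$ satisfies $e\le2K\sqrt m\,\epsilon\,(2\bar x+e)$. Thus $e=O(\epsilon)$ for small $\epsilon$.
\end{remark}

\section{Stability analysis of the false trajectories}\label{sec:stab}

Theorem \ref{thm:criterion} leaves open whether the false trajectories are unstable, in which case a filter could still converge almost globally. We now show that they attract the filter of \cite{BMH}.

\subsection{The equivariant observer}

The filter state is $(\hat S,\hat Q,\hat r)\in\SO(3)\times\SOT(3)$, with $\hat S,\hat Q\in\SO(3)$ and $\hat r>0$. The estimate is $\hat\xi=(\hat R,\hat x)=(\hat Q^\top\hat S,\ \hat r^{-1}\hat Q^\top\e_3)$. Put $\nu:=\hat r\hat Sv$, $w:=\e_3\times\nu$ and $\tilde y:=-h(\hat\xi)$. In components, the EqF reads
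\begin{equation}\label{eq:eqf}
\begin{gathered}
\dot{\hat S}=\hat S\Omega^\times+(\Delta_S-w)^\times\hat S,\qquad
\dot{\hat Q}=(\Delta_Q-w)^\times\hat Q,\qquad
\dot{\hat r}=(k_6-\nu_3)\hat r,\\
k=\Sigma C^\top N^{-1}\tilde y,\qquad
\dot\Sigma=A\Sigma+\Sigma A^\top+M-\Sigma C^\top N^{-1}C\Sigma .
\end{gathered}
\end{equation}
Here $\Delta_Q=(k_4,k_5,0)$ and $\Delta_S=(k_1,k_2,k_3)+\Delta_Q$, so that the correction acts as $-k$, to first order, on the polar error coordinates of \cite{BMH}. We write $\bar k=(k_1,\dots,k_5)$.

The output matrix is $C=(\bar C\ \ 0)$. With $a_i=\hat Q\mathring p_i$ and $a_i'=\hat Sp_i$, the $i$th row of $\bar C\in\R^{m\times5}$ is
\[
\big(\e_3^\top a_i^\times (a_i')^\times,\ \ -\e_2^\top a_i^\times a_i',\ \ \e_1^\top a_i^\times a_i'\big).
\]
Linearizing the error dynamics gives the state matrix
\begin{equation}\label{eq:A}
A=\begin{pmatrix}-w^\times&0\\ A'&A''\end{pmatrix},\quad
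A'=\begin{pmatrix}-\nu_3&0&\nu_1\\0&-\nu_3&\nu_2\\-\nu_2&\nu_1&0\end{pmatrix},\quad
A''=\begin{pmatrix}-\nu_3&0&\nu_2\\0&-\nu_3&-\nu_1\\-\nu_2&\nu_1&-\nu_3\end{pmatrix}.
\end{equation}
The closed form printed in \cite[Eq.~(18)]{BMH} omits $A'$ and has the opposite sign on $w^\times$ and on the diagonal of $A''$. Our theorems cover both versions. Partition $A$ and $M$ into blocks of sizes $5$ and $1$. In both versions $A$ is linear in $\nu$, and
\begin{equation}\label{eq:blocks}
|A_{12}|+|A_{21}|\le3|w|,\qquad A_{22}=\pm\nu_3 .
\end{equation}

\begin{assumption}\label{as:tuning}
For some $L\ge1$, the eigenvalues of $\Sigma(0)$, $N$ and $M_{11}$ lie in $[L^{-1},L]$, and $0\le M\le LI$. The matrices $M$ and $N$ are continuous in time and may depend smoothly on the estimate and the velocities.
\end{assumption}

This includes constant positive definite weights and the tuning used in the simulations of \cite{BMH}.

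Given an attitude $R'$ near $\hat R$ and a unit vector $d$ near $\hat x/|\hat x|$, define $z\in\R^5$ by
\begin{equation}\label{eq:z}
e_R:=\hat QR'\hat S^\top=\exp(z_R^\times),\qquad \hat Qd=\exp(-\zeta^\times)\e_3,
\end{equation}
where $z_R=(z_1,z_2,z_3)$ and $\zeta=(z_4,z_5,0)$. If $(R',d)$ satisfies the epipolar constraints, then $a_i^\top(\hat Qd)^\times e_Ra_i'=0$. Expanding this identity about $z=0$ gives
\begin{equation}\label{eq:out}
\tilde y=\bar Cz+O(|z|^2).
\end{equation}
If $\dot R'=R'\Omega^\times$ and $\dot d=0$, then \eqref{eq:eqf} gives
\[
\dot e_R=(\Delta_Q-w)^\times e_R-e_R(\Delta_S-w)^\times,\qquad
\tfrac{d}{dt}(\hat Qd)=(\Delta_Q-w)\times\hat Qd ,
\]
and therefore
\begin{equation}\label{eq:zdot}
\dot z=(0,0,0,w_1,w_2)-\bar k+O\big(|z|(|w|+|k|)\big).
\end{equation}

\subsection{Attraction in open and closed loop}

Along a false trajectory the estimated motion is radial. The range is then unobservable for the linearization, and $\Sigma$ may be unbounded. The usual stability results for Riccati observers do not apply, and we use the following lemma in their place.

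\begin{lemma}\label{lem:riccati}
For every $L\ge1$ there are $\epsilon,\lambda,K>0$ with the following property. Let the filter be defined on $[0,t_*)$, with $t_*\le\infty$, and let Assumption \ref{as:tuning} hold with constant $L$. Let $z:[0,t_*)\to\R^5$ be continuously differentiable, and suppose that on this interval
\begin{enumerate}
\item[(i)] $\|A\|\le L$, $\|\bar C\|\le L$, $\bar C^\top\bar C\ge L^{-1}I$ and $L^{-1}\le\hat r\le L$;
\item[(ii)] $|w|\le L|z|$ and $|\tilde y-\bar Cz|\le L|z|^2$;
\item[(iii)] $|\dot z-A_{11}z+\bar k|\le\epsilon|z|+L|z|(|z|+|k|)$.
\end{enumerate}
If $|z(0)|\le\epsilon$, then $|z(t)|+|k(t)|\le K|z(0)|e^{-\lambda t}$ on $[0,t_*)$.
\end{lemma}

\begin{proof}
Below, $K_0$ denotes constants that depend only on $L$. The matrix $\Sigma$ stays positive definite. Write
\[
\Sigma=\begin{pmatrix}\Gamma&\beta\\ \beta^\top&\sigma\end{pmatrix},\qquad H:=\bar C^\top N^{-1}\bar C\ge L^{-2}I .
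\]
Let $\theta\in(0,1]$ be chosen later, and let $\epsilon\le\theta/2$. We work on the maximal interval $[0,t_1)\subset[0,t_*)$ on which
\begin{equation}\label{eq:boot}
|z(t)|<\theta(1+t)^{-2},\qquad\int_0^t|k|<1 .
\end{equation}

\emph{The range variance grows at most linearly.} Since $\nu_3=k_6-\frac d{dt}\log\hat r$, the integral of $A_{22}$ over any subinterval is at most $1+2\log L$ in absolute value. Completing the square gives
\[
\dot\sigma=2A_{22}\sigma+M_{22}+2A_{21}\beta-\beta^\top H\beta\le2A_{22}\sigma+K_0 .
\]
Hence $\sigma\le K_0(1+t)$. Positivity of $\Sigma$ gives $|\beta|^2\le\sigma\tr\Gamma$. By \eqref{eq:blocks}, (ii) and \eqref{eq:boot}, it follows that $|A_{12}||\beta|\le K_0\theta\sqrt{\tr\Gamma}$.

\emph{The block $\Gamma$ is bounded above and below.} It satisfies
\[
\dot\Gamma=A_{11}\Gamma+\Gamma A_{11}^\top+\tilde M-\Gamma H\Gamma,\qquad
\tilde M:=M_{11}+A_{12}\beta^\top+\beta A_{12}^\top .
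\]
Taking traces gives
\[
\tfrac d{dt}\tr\Gamma\le K_0(1+\tr\Gamma)-(\tr\Gamma)^2/(5L^2),
\]
so $\tr\Gamma\le K_0$. For small $\theta$ we then have $\tilde M\ge(2L)^{-1}I$. The same trace argument, applied to
\[
\tfrac d{dt}\Gamma^{-1}=-\Gamma^{-1}A_{11}-A_{11}^\top\Gamma^{-1}+H-\Gamma^{-1}\tilde M\Gamma^{-1},
\]
gives $\tr\Gamma^{-1}\le K_0$.

\emph{The error decays.} The bounds obtained so far give
\[
|k|\le K_0\sqrt{1+t}\,|z|\le K_0\theta,\qquad |\bar k-\Gamma Hz|\le K_0|z|^2 .
\]
By (iii), $|\dot z-(A_{11}-\Gamma H)z|\le K_0\theta|z|$. Thus $V=z^\top\Gamma^{-1}z$ satisfies
\[
\dot V\le-z^\top Hz-z^\top\Gamma^{-1}\tilde M\Gamma^{-1}z+K_0\theta|z|^2\le-|z|^2/(2L^2),
\]
once $\theta$ is fixed small enough. So $|z|\le K_0|z(0)|e^{-2\lambda t}$ for some $\lambda=\lambda(L)>0$, and then $|k|\le K_0|z(0)|e^{-\lambda t}$.

If $\epsilon$ is small enough, these estimates imply \eqref{eq:boot} with both right-hand sides halved. Therefore $t_1=t_*$.
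\end{proof}

\begin{theorem}\label{thm:open}
Let $(x_0,u,G)$ be a regular false solution. Fix $\rho>0$, a continuous bounded $\Omega$, and a tuning satisfying Assumption \ref{as:tuning}. For all sufficiently small $\eta>0$, the following holds along the exciting motion \eqref{eq:shuttle}. From every initial estimate in a neighborhood of $\xi_\rho(0)$, the filter is defined for all time, $\tilde y\to0$ exponentially, and $\hat\xi-\xi_{\rho'}\to0$ exponentially for some $\rho'>\eta$. In particular, $R\hat R^\top\to G\neq I$.

With the matrix \eqref{eq:A}, the conclusion holds for every $\eta\in(0,\rho)$ such that $(x,u,G)$ is regular at all points $x$ of the segment traveled.
\end{theorem}

\begin{proof}
Take $\eta<\rho$ such that regularity holds along the segment. Define $z$ by \eqref{eq:z} with $R'=G^\top R$ and $d=G^\top u$, and put $\ell(t)=\rho+\eta\sin t$. Then \eqref{eq:out} and \eqref{eq:zdot} apply.

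At $z=0$, the matrix $\bar C$ is the differential of $h$ with respect to attitude and direction at the false pose. It has rank five by regularity. By compactness, $\bar C^\top\bar C$ is bounded below for $|z|\le z_*$, for some $z_*>0$. Let $[0,t_*)$ be the maximal interval on which the filter exists and
\[
|z|<z_*,\qquad \big||\hat x|-\ell\big|<(\rho-\eta)/2 .
\]
Condition (i) of Lemma \ref{lem:riccati} holds there, after enlarging $L$. Since $R'v=\dot\ell\,d$,
\begin{equation}\label{eq:Sv}
\hat Sv=\dot\ell\,e_R^\top\hat Qd=\dot\ell\,\big(\e_3-(z_R+\zeta)\times\e_3+O(|z|^2)\big).
\end{equation}
Consequently
\[
w=-\nu_3\,(z_1+z_4,\ z_2+z_5,\ 0)+O(\eta|z|^2)=O(\eta|z|),
\]
and (ii) holds.

For the matrix \eqref{eq:A}, the last formula gives $A_{11}z=(0,0,0,w_1,w_2)+O(|z|^2)$. So \eqref{eq:zdot} implies (iii), even without the term $\epsilon|z|$. For the printed matrix there is an additional term $O(\eta|z|)$. All constants are uniform for small $\eta$, so (iii) holds when $\eta$ is small.

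For $|z(0)|$ small, Lemma \ref{lem:riccati} gives $|z|+|k|\le K|z(0)|e^{-\lambda t}$. By \eqref{eq:eqf} and \eqref{eq:Sv},
\[
\tfrac d{dt}\big(|\hat x|-\ell\big)=\e_3^\top\hat Sv-k_6/\hat r-\dot\ell=O(|z|+|k|).
\]
Hence $|\hat x|-\ell$ varies by $O(|z(0)|)$ in total. For initial estimates close to $\xi_\rho(0)$, the solution thus stays away from the boundary of the region. The Riccati solution cannot escape in finite time while its coefficients are bounded, so $t_*=\infty$.

Now $z$ and $\tilde y$ tend to zero exponentially, and $|\hat x|-\ell$ converges exponentially to a limit, which we call $\rho'-\rho$.
\end{proof}

By Theorems \ref{thm:count}--\ref{thm:open}, the EqF fails to converge almost globally along some exciting motion for almost every scene of five or six landmarks, and for an open set of scenes of seven. The motion \eqref{eq:shuttle} follows a particular line. The next result shows that feedback from the estimate finds such a line by itself. By Proposition \ref{prop:five}, it applies to almost every scene of five landmarks and almost every position $x_0$.

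\begin{theorem}\label{thm:closed}
Let $m=5$ and let $(x_0,u_0,G_0)$ be a regular false solution. Fix $\rho>0$, $R_0\in\SO(3)$, a continuous bounded $\Omega$, and a tuning satisfying Assumption \ref{as:tuning}. Let the camera oscillate along its estimated baseline, with velocity
\[
v=\eta\cos(t)\,\hat R^\top\hat x/|\hat x| .
\]
Let $\eta>0$ be sufficiently small. Then, for all initial poses near $(R_0,x_0)$ and all initial estimates near $(G_0^\top R_0,\ \rho G_0^\top u_0)$, the closed loop is defined for all time and:
\begin{enumerate}
\item[(a)] the true motion is exciting, and the rank condition at the true pose holds uniformly;
\item[(b)] $\tilde y\to0$ exponentially, while $R\hat R^\top$ converges to a rotation different from $I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply the implicit function theorem to the five equations $q_{x,u,G}(P_i)=0$. For $x$ in a closed ball $\mathcal B$ of some radius $r_*$ about $x_0$, it gives a smooth, locally unique family of regular false solutions $(x,u(x),G(x))$. By \eqref{eq:slide} and uniqueness, $u$ and $G$ are locally constant along the line $x+\R u(x)$. Their derivatives in the direction $u(x)$ therefore vanish.

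Define $z$ by \eqref{eq:z} with $R'=G(x)^\top R$ and $d=G(x)^\top u(x)$, so that \eqref{eq:out} holds. Choose $z_*$ as in the previous proof. Let $[0,t_*)$ be the maximal interval on which the solution exists and
\[
|x-x_0|<r_*,\qquad |z|<z_*,\qquad\big||\hat x|-\rho\big|<\rho/2 .
\]
The feedback gives $\hat Sv=\eta\cos(t)\e_3$. Hence $w=0$, $A=O(\eta)$ and
\begin{equation}\label{eq:xdot}
\dot x=\eta\cos(t)\,G(x)\hat Q^\top e_R\e_3=\eta\cos(t)\big(u(x)+O(|z|)\big).
\end{equation}
It follows that the time derivatives of $u(x)$ and $G(x)$ are $O(\eta|z|)$. So \eqref{eq:zdot} holds with an additional term $O(\eta|z|)$. For small $\eta$ and small $|z(0)|$, Lemma \ref{lem:riccati} applies and gives $|z|+|k|\le K|z(0)|e^{-\lambda t}$.

For $t\le t'<t_*$ we then have $|u(x(t))-u(x(t'))|=O(|z(0)|e^{-\lambda t})$. Integrating \eqref{eq:xdot} and the identity $\frac d{dt}|\hat x|=\eta\cos t-k_6/\hat r$ yields
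\begin{align*}
x(t')&=x(0)+\eta\sin(t')\,u(x(t'))+O(|z(0)|),\\
|\hat x(t')|&=|\hat x(0)|+\eta\sin t'+O(|z(0)|),
\end{align*}
uniformly in $t'$. If $\eta<\frac14\min(r_*,\rho)$ and the initial conditions are close enough to those stated, the solution stays away from the boundary of the region, and $t_*=\infty$.

On $\mathcal B$, the rank condition holds uniformly and $|x\times u(x)|$ is bounded below. For small $|z(0)|$, \eqref{eq:xdot} shows that $|x\times\dot x|$ is at least a positive constant times $\eta|\cos t|$. This proves (a).

The derivative of $G(x(t))$ is integrable, so $G(x(t))$ converges. Its limit lies in the compact set $G(\mathcal B)$, which does not contain $I$. Since $R\hat R^\top=G(x)\hat Q^\top e_R\hat Q$ and $z\to0$ exponentially, (b) follows.
\end{proof}

\begin{remark}
The false trajectories are radial, and so are not themselves exciting. A supervisor that knows the true motion to be exciting could reject them for that reason. Such a supervisor is not residual-driven. Our results say that, below eight landmarks, some mechanism beyond the residuals is needed.
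\end{remark}

\section{Examples}\label{sec:examples}

The two examples below prove Theorem \ref{thm:count}(b). We write $P=(X,Y,Z)$.

\medskip\noindent\textbf{(a) Seven landmarks that suffice.} Take
\[
(2,0,0),\qquad(1,\pm1,0),\qquad(0,\pm1,1),\qquad(4,\pm1,1),
\]
and let $q\in\calQ$ vanish at these points. On the plane $Z=0$, it is a combination of $X^2+Y^2-2X$ and $Y(X-1)$. On the plane $Z=1$, it is a combination of $X(X-4)$ and $Y^2-1$. The two restrictions have the same quadratic part, which forces
\[
q=\alpha\,(X^2+Y^2-2XZ-2X-Z)+\beta\,(Z^2-Z).
\]
One computes $F(q)=\beta(\beta^2-2\alpha\beta+4\alpha^2)$, which vanishes only for $\beta=0$. In that case $D(q)=-\frac54\alpha^4$. The scene is therefore clear, and so are all nearby scenes.

\medskip\noindent\textbf{(b) Seven landmarks that fail, even with a chirality check.} Let $u=\e_3$ and let $G$ be the quarter turn $GP=(X,-Z,Y)$. Then
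\[
q:=q_{\e_1,u,G}=Z-XZ-XY,\qquad D(q)=\tfrac1{16}.
\]
Vary $x=\e_1$ along $\e_1$ and $\e_2$, vary $u$ along $\e_1$ and $\e_2$, and rotate $G$ on the left about the three axes. The seven derivatives of $q_{x,u,G}$ are
\[
Z,\quad X,\quad Y^2+Z^2,\quad XZ-XY+Y,\quad Y-XY,\quad -Y^2,\quad X^2-X-YZ .
\]
Together with $q$, they span the eight-dimensional space generated by $X$, $Y$, $Z$, $Y^2$, $Z^2$, $XY$, $XZ$ and $X^2-YZ$. They are thus independent modulo $q$, and hence as functions on any open piece of the surface $q=0$.

We can therefore choose seven points of this surface, arbitrarily near $P^*=(2,1,-2)$, at which the $7\times7$ matrix of values of the derivatives is invertible. Put $x_0=\e_1+u$, so that $q(tx_0)=t-t^2$. By Proposition \ref{prop:regular}, we may also assume that $(x_0,u,G)$ is regular. By the implicit function theorem, every nearby scene has a regular false solution close to $(x_0,u,G)$. None of these scenes is clear.

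For $\rho=1$, the false trajectory places the reference center at $c=x_0-u=\e_1$. The rays that it associates with a landmark at $P^*$ are not parallel, and they meet at
\[
c+\tfrac17\,GP^*=x_0+\tfrac27\,(P^*-x_0).
\]
Both coefficients are positive. By continuity, for landmarks near $P^*$ and small $\eta$, every landmark has positive depth along both of its bearings at all times. The false trajectory therefore passes the chirality check, although its attitude error is close to $90^\circ$. Adding this check to an observer does not lower the count of eight.

\section{Conclusions}\label{sec:concl}

Under the excitation condition of \cite{BMH}, eight generic landmarks allow a residual-driven observer to converge globally, and no smaller number does so for almost every scene. With five or six generic landmarks, and on an open set of scenes with seven, the equivariant filter has false attractors along some exciting motions, and its residuals vanish on them. The positive result relies on resets. Whether a smooth observer without resets can converge almost globally on every clear scene is not settled here.

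\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:persist}]
The line $x_0+\R u$ misses the origin, and $x\times\dot x=\eta\cos(t)\,x_0\times u$. This gives \eqref{eq:pe} with $\delta=2\pi$. With $c=x_0-\rho u$, we have $x-c=(\rho+\eta\sin t)u\ne0$ and $\xi_\rho=\xi^{G,c}$. The residuals vanish by \eqref{eq:res} and \eqref{eq:slide}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cone}]
The map $B\mapsto T_q$ is a linear bijection, with inverse given by $2B=T_q-\tr(T_q)I$. Two facts follow:
\begin{gather}
P^\top BP\equiv(a\times P)^\top(n\times P)\iff T_q=-(an^\top+na^\top),\label{eq:T}\\
T_q\text{ has eigenvalues }\tau_1,\tau_2,0\ \Longrightarrow\ -2B\text{ has eigenvalues }\tau_2,\ \tau_1,\ \tau_1+\tau_2 .\label{eq:eig}
\end{gather}

(a) By \eqref{eq:quat},
\begin{align*}
\det(u,P,GP)&=2s\,(u\times P)^\top(g\times P)+2(g^\top P)\det(u,P,g)\\
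&=2(g\times P)^\top\big((su+u\times g)\times P\big).
\end{align*}
This is \eqref{eq:quadpart}, and \eqref{eq:T} gives $F=0$.

For the claims about $D$ we may assume $|u|=1$. Let $\pi:\R^3\to\R^2$ be the projection onto $u^\perp$ in an oriented orthonormal basis. The homogenization of $q_{x,u,G}$ is the pullback of the form $l_1l_4-l_2l_3$ under the linear map
\[
\Lambda(P,t)=\big(\pi(P-tx),\ \pi GP\big)\in\R^4 .
\]
Thus $D=(\det\Lambda)^2/16\ge0$. The map $\Lambda$ is singular exactly when $\alpha G^\top u-tx\in\R u$ for some $(\alpha,t)\ne0$, that is, when $\det(x,u,G^\top u)=0$.

(b) Let $F(q)=0$ and $D(q)>0$. By \eqref{eq:FD}, $b\ne0$ and $B$ is not semidefinite. Then \eqref{eq:eig} forces $\tau_1\tau_2<0$. So $T_q$ has rank two, and \eqref{eq:T} holds with independent vectors $a$ and $n$.

Since $D=-|b|^2\det(B|_{b^\perp})$, the restriction of the form $B$ to $b^\perp$ has two distinct null directions. If these were $\R a$ and $\R n$, we would have $T_qb=0$. For $q\in\calK^\circ$ there is therefore a unit vector $d\perp b$, parallel to neither $a$ nor $n$, with $(a\times d)^\top(n\times d)=0$.

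This equation says that $n$ is orthogonal to $a-(a^\top d)d$. Hence $n=\alpha d+\beta\,a\times d$, with $\beta\ne0$. Let $G$ have unit quaternion $(s,g)$ proportional to $(\alpha,\beta a)$, and put $u=Gd$. By \eqref{eq:quat}, the vector $(sI-g^\times)u=sd+g\times d$ is a nonzero multiple of $n$. By \eqref{eq:quadpart}, the quadratic part of $q_{x,u,G}$ is $\lambda P^\top BP$ for some $\lambda\ne0$.

The linear part of $q_{x,u,G}$ is $-(G^\top(u\times x))^\top P$. As $x$ varies, $G^\top(u\times x)$ covers $d^\perp$, which contains $b$. So we can choose $x$ with $q_{x,u,G}=\lambda q$.

(c) The matrices $B$ with $F=0$ form a set of dimension five, which gives the first bound. By \eqref{eq:eig}, each nonzero such $B$ has rank at least two. Then $\adj B\ne0$, and $D=0$ confines $b$ to a set of dimension at most two. The case $B=0$ contributes dimension three, and the second bound follows. Finally, if $F=0$ and $D>0$, then $T_q$ has rank two, so $T_qb=0$ confines $b$ to a line.
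\end{proof}

The remaining proofs use two elementary facts. First, for $x\neq0$ and any matrix $W$, comparing quadratic and linear terms gives
\begin{equation}\label{eq:zero}
(P-x)^\top WP\equiv0\iff W\in\R x^\times .
\end{equation}
Second, a tangent vector to $\Sph^2\times\SO(3)$ at $(u,G)$ is a pair $(\tau,\omega)$ with $\tau\perp u$. It changes $E=u^\times G$ at the rate $\dot E=(\tau^\times+u^\times\omega^\times)G$, and
\begin{equation}\label{eq:imm}
\dot E\in\R E\ \Longrightarrow\ \tau=\omega=0 .
\end{equation}
Indeed, if $\dot E\in\R E$, then $u^\times\omega^\times=\omega u^\top-(u^\top\omega)I$ is skew-symmetric. Its trace gives $u^\top\omega=0$, and its symmetric part then gives $\omega=0$. Finally $\tau$ is both parallel and orthogonal to $u$.

\begin{proof}[Proof of Proposition \ref{prop:regular}]
The quadric $q=0$ is smooth and irreducible. A polynomial of degree at most two that vanishes on a nonempty open piece of it is therefore a constant multiple of $q$. We claim that, at both the false and the true solution, $(P-x)^\top\dot EP$ is a multiple of $q$ only for the zero tangent vector.

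At $(u,G)$, this property and \eqref{eq:zero} give $\dot E=\lambda E+\kappa x^\times$ for some scalars $\lambda$ and $\kappa$. Multiply by $u^\top$ on the left and by $G^\top u$ on the right. The terms in $E$ and $\dot E$ vanish, which leaves $\kappa\det(u,x,G^\top u)=0$. By Proposition \ref{prop:cone}(a), $\kappa=0$, and \eqref{eq:imm} applies.

At $(x/|x|,I)$, the polynomial $(P-x)^\top\dot EP$ vanishes on $\R x$, whereas $q$ does not. So it is the zero multiple of $q$. By \eqref{eq:zero}, $\dot E\in\R x^\times$, and \eqref{eq:imm} applies again.

Each point $P$ of the surface defines a linear functional $(\tau,\omega)\mapsto(P-x)^\top\dot EP$ on the five-dimensional tangent space. By the claim, the functionals of any open piece of the surface span the dual space. We can thus move $P_1,\dots,P_5$ in turn, arbitrarily little and within the surface, to reach rank five at the false solution. This condition is open, so we can then do the same for the true solution, and make all landmarks differ from $x$.
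\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:five}]
Consider the analytic map that sends a scene and a pose $(R,x)$ to the five pairs of image points. Its domain is connected. Proposition \ref{prop:regular}, applied to the quadric $Z-XZ-XY$ of Section \ref{sec:examples}, provides a point of the domain where the true solution has rank five. There no landmark lies on $\R x$, since such a landmark would contribute a zero row.

By the implicit function theorem and triangulation, all nearby image data also come from a scene and a pose. So the image of the map has interior. The preimage of the exceptional set of Lemma \ref{lem:ten} is then a proper analytic subset, and is null. The variety $\mathcal E$ is invariant under transposition and under multiplication by rotations. Hence, for almost every scene and almost every $x$, the equations $(P_i-x)^\top EP_i=0$ have ten transversal solutions on $\mathcal E$.

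One solution is $x^\times$, and nonreal solutions come in conjugate pairs. So there is a second real solution $u^\times G$. By \eqref{eq:zero}, $q_{x,u,G}\ne0$.

If $u\times x=0$, then $q_{x,u,G}$ belongs to the five-dimensional cone $\{F=0,\ b=0\}$. If $G=I$, it belongs to the three-dimensional cone $\{B=0\}$. Lemma \ref{lem:dim} excludes both cases for almost every scene, so $(x,u,G)$ is a false solution. By \eqref{eq:imm}, the map $(u,G)\mapsto[u^\times G]$ is an immersion. Transversality therefore gives rank five at both solutions.
\end{proof}

\end{document}
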